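# Topological Obstructions for Bounded Solution Sets of $P_0$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:R^n\to R^n$ be a continuous $P_0$-function, and suppose that the solution set
$$K[f]=\{x\ge 0:\ f(x)\ge 0,\ x\cdot f(x)=0\}$$
is nonempty and bounded. This set is known to be connected, and a standard regularization shows that it is contractible whenever it is homeomorphic to a polyhedron. We ask whether every contractible polyhedron occurs, and show that the answer is no. If $K[f]$ is locally contractible, it can be contracted to any of its points $p$ so that no other point reaches $p$ before the last moment. Consequently, $K[f]$ is never homeomorphic to the dunce hat, whatever $n$ may be. On the other hand, every collapsible polyhedron is homeomorphic to the solution set of a linear problem satisfying the condition of Kojima, Megiddo and Noma. The two results give an exact classification among two-dimensional polygonal complexes with one vertex. For linear $f$, a second obstruction excludes Bing's house with two rooms.

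## 1. Introduction

Given a continuous mapping $f:R^n\to R^n$, the complementarity problem $CP[f]$ asks for a point of $K[f]$. We call $f$ a *$P_0$-function* if, for any distinct $x,x'$, some index $i$ satisfies
$$x_i\ne x_i'\quad\text{and}\quad (x_i-x_i')(f_i(x)-f_i(x'))\ge 0 .$$
We call $f$ *linear* if $f(x)=Mx+q$. A linear $f$ is a $P_0$-function exactly when all principal minors of $M$ are nonnegative.

Kojima, Megiddo and Noma [10] studied the problem through the mapping
$$F(x,y)=(x_1y_1,\dots,x_ny_n,\ y-f(x)),\qquad (x,y)\ge 0,$$
and the set $B_{++}[f]=\{y-f(x):(x,y)>0\}$. They worked under the following hypothesis.

**Condition 1.1.** ([10, Condition 1.5])

(i) $f$ is a continuous $P_0$-function.

(ii) $f(x)>0$ for some $x>0$.

(iii) $F^{-1}(D)$ is bounded for every compact $D\subset R^n_+\times B_{++}[f]$.

They proved that $F$ maps the positive orthant homeomorphically onto its image. The inverse images of positive rays are trajectories whose limiting points lie in $F^{-1}(0)$, the graph of $f$ over $K[f]$. Their Lemma 7.3 contains one fact about the shape of this set: if the solutions are nondegenerate, there is only one. Its proof passes from the neighborhood of a single solution to the whole solution set.

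This suggests two questions. What does the neighborhood of one *degenerate* solution tell us about the remaining solutions? And can $K[f]$ be an arbitrary contractible polyhedron? Our obstructions need only the following condition, which Condition 1.1 implies [10, Remark 1.6 and Theorem 4.4].

**Condition 1.2.** $f$ is a continuous $P_0$-function, and $K[f]$ is nonempty and bounded.

The closest earlier results say that $K[f]$ is then connected. See Jones and Gowda [8] for linear problems, Facchinei [4] for differentiable ones, and Gowda and Sznajder [6] and Ravindran and Gowda [14] for continuous ones. A recent application appears in [16]. A regularization argument in the manner of Aronszajn [1] also gives contractibility when $K[f]$ is a polyhedron (Remark 3.4). To our knowledge, no contractible polyhedron has previously been excluded.

Approximability by homeomorphisms cannot by itself exclude our examples. The dunce hat and Bing's house embed in $R^3$ with balls as regular neighborhoods [11; 18]. Each is therefore the zero set of a uniform limit of homeomorphisms. We use a finer property, due to Michael [12].

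**Definition 1.3.** A space $Y$ is *strictly contractible* to $p\in Y$ if there is a continuous $H:Y\times[0,1]\to Y$ such that $H(x,0)=x$ and
$$H(x,t)=p\quad\text{if and only if}\quad x=p\ \text{ or }\ t=1 .$$

Contractible polyhedra without this property were constructed in [3; 9]. Our main result is that, under Condition 1.2, a locally contractible $K[f]$ is strictly contractible to *each* of its points. If $K[f]$ is homeomorphic to a polyhedron, then $K[f]\setminus\{p\}$ consequently has the homotopy type of a small punctured neighborhood of $p$. This answers the first question. Uniqueness of an isolated solution is the case in which that neighborhood is empty.

Section 2 lists notation. Section 3 collects facts on regularized problems and excludes indecomposable continua. Section 4 proves the main theorem. Section 5 realizes all collapsible polyhedra by linear problems. Section 6 excludes the dunce hat and classifies the polygonal complexes with one vertex. Section 7 treats pairs of solutions of a linear problem and excludes Bing's house in that case.

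## 2. Symbols and Notation

- $\|x\|=\max_i|x_i|$.
- $[x,x']$: the segment joining $x$ and $x'$.
- A *box* $Q$: a product of $n$ nonempty compact intervals.
- $\Pi_Q$: the Euclidean projection onto $Q$.
- $SOL(g,Q)=\{y\in Q: y=\Pi_Q(y-g(y))\}$. Equivalently, $y\in Q$ and $g_i(y)(x_i-y_i)\ge0$ for every $x\in Q$ and every $i$.
- $f+v$: the mapping $x\mapsto f(x)+v$, for a constant vector $v$.
- $\phi(x)=(\phi(x_1),\dots,\phi(x_n))$, for a function $\phi$ of one variable.
- A *polyhedron*: the underlying space $|\Delta|$ of a finite simplicial complex $\Delta$. It need not be convex.
- The *link* of a point $p$ of a polyhedron: the base of a small closed cone neighborhood with apex $p$.
- A *continuum*: a nonempty compact connected set. It is *decomposable* if it is the union of two proper subcontinua.

## 3. Regularized Problems on a Box

We assume Condition 1.2 in this section and the next. The three lemmas below are standard in regularization theory (see [5; 14]). We prove them in the form that we need.

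**Lemma 3.1.** *Let $Q$ be a box.*

(i) *If $\phi$ is continuous and strictly increasing and $u\in R^n$, then $SOL(f+\phi(\cdot)-\phi(u),Q)$ is a single point. This point varies continuously when $\phi$, $u$ and the endpoints of $Q$ vary continuously with parameters.*

(ii) *Let $Q'\subset Q$ be a box. Then $SOL(g,Q)\cap Q'\subset SOL(g,Q')$. Conversely, if $y\in SOL(g,Q')$ and $Q'$ contains a neighborhood of $y$ in $Q$, then $y\in SOL(g,Q)$.*

*Proof:* (i) Put $g=f+\phi(\cdot)-\phi(u)$. Brouwer's theorem gives a solution. Two solutions $y,y'$ satisfy
$$(y_i-y_i')(g_i(y)-g_i(y'))\le 0\quad\text{for every } i .$$
If $y\ne y'$, the index supplied by the $P_0$-property makes the left side positive. Hence the solution is unique. Continuity follows from uniqueness, boundedness and the continuity of the defining equation.

(ii) Both assertions follow from the inequalities defining $SOL$ and the convexity of $Q$. ∎

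For $\delta>0$ and $u\in Q$, let $J_\delta(u)$ be the point of $SOL(f+\delta(\cdot-u),Q)$.

**Lemma 3.2.**

(i) *$J_\delta:Q\to Q$ is continuous and fixes every point of $SOL(f,Q)$.*

(ii) *Every neighborhood of $SOL(f,Q)$ contains $J_\delta(Q)$ for all sufficiently small $\delta$.*

(iii) *The $i$th coordinate of $J_\delta(u)$ is nondecreasing in $u_i$.*

*Proof:* Assertion (i) follows from Lemma 3.1. The point $y=J_\delta(u)$ lies in $SOL(f+v,Q)$ with $v=\delta(y-u)$, and $v\to0$ uniformly as $\delta\to 0$. Compactness gives (ii).

For (iii), let $u,u'$ differ only in coordinate $i$, and suppose that $y=J_\delta(u)$ and $y'=J_\delta(u')$ are distinct. For every $j$,
$$(y_j-y_j')\bigl(f_j(y)-f_j(y')+\delta(y_j-y_j')\bigr)\le\delta(y_j-y_j')(u_j-u_j').$$
The left side is positive for some $j$. This forces $j=i$ and $(y_i-y_i')(u_i-u_i')>0$. ∎

From now on, write $K=K[f]$, choose $R$ with $K\subset[0,R)^n$, and let $Q=[0,R]^n$.

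**Lemma 3.3.** *$K=SOL(f,Q)$, and $K$ is connected.*

*Proof:* Every neighborhood of the compact set $SOL(f,Q)$ contains a connected set $J_\delta(Q)\supset SOL(f,Q)$. Hence $SOL(f,Q)$ is connected. Its subset $K=SOL(f,Q)\cap[0,R)^n$ is nonempty, compact and relatively open, so the two sets agree. ∎

**Remark 3.4.** By Borsuk's theorem, a compact locally contractible subset of $R^n$ is a retract of an open neighborhood. If $\pi$ is such a retraction for $K$, then $\pi\circ J_\delta$ retracts $Q$ onto $K$ for small $\delta$. Thus $K$ is contractible.

Lemma 3.2 already restricts the solution sets that are far from polyhedral.

**Theorem 3.5.** *Under Condition 1.2, $K$ is a single point or a decomposable continuum. In particular, it is never a pseudo-arc.*

*Proof:* Suppose that $K$ is indecomposable and has more than one point. Then its proper subcontinua have empty interior in $K$, and some pair $u,u'\in K$ lies in no proper subcontinuum [13].

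Join $u$ to $u'$ by successive segments $\gamma_i\subset Q$ parallel to the $i$th axis, one for each $i$ with $u_i\ne u_i'$. Along a sequence $\delta\to0$, each $J_\delta(\gamma_i)$ converges in the Hausdorff metric to a continuum $C_i\subset K$. The union of the $C_i$ is connected and contains $u,u'$, so it equals $K$. One $C_i$ therefore has nonempty interior, and this $C_i$ equals $K$.

Take $s$ strictly between $u_i$ and $u_i'$. By Lemma 3.2(iii), the parts of $J_\delta(\gamma_i)$ in $\{x_i\le s\}$ and in $\{x_i\ge s\}$ are connected. Both are eventually nonempty. Along a subsequence they converge to two proper subcontinua covering $K$, a contradiction. ∎

## 4. The Existence of a Strict Contraction

The aim of this section is Theorem 4.3. We will squeeze $K$ with boxes that shrink to a given solution $p$. The squeezed points leave $K$, so we must also return them to a neighborhood of $K$ without letting them fall onto $p$. One lemma treats each operation.

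After translating and rescaling the box problem, we may assume that $p=0$ and $Q\subset[-1,1]^n$. Define
$$Q_r=\{x\in Q:\|x\|\le r\}\quad(0\le r\le1),$$
$$E=\{x\in Q\setminus\{0\}:\ x\in SOL(f,Q_{\|x\|})\}.$$
By Lemma 3.1(ii), $E$ contains $K\setminus\{0\}$.

**Lemma 4.1.** *Let $U$ be an open set containing $K\setminus\{0\}$. There is a continuous $\rho:Q\to Q$ that fixes every point of $K$ and maps $E$ into $U$.*

*Proof:* For $0<s\le1$, let $\epsilon(s)$ be the smaller of $1$ and
$$\inf\{\|v\|:\ y\in SOL(f+v,Q)\ \text{for some } y\notin U \text{ with } \|y\|\ge s\},$$
where $\inf\emptyset=\infty$. The function $\epsilon$ is nondecreasing. It is positive, since otherwise compactness would give a point $y\in K\setminus U$ with $\|y\|\ge s$.

Define an odd function on $[-1,1]$ by
$$\phi(s)=\frac13\int_0^s\epsilon(t)\,dt\qquad(0\le s\le1).$$
It is continuous and strictly increasing, and $2\phi(s)<\epsilon(s)$ for $s>0$. Let $\rho(u)$ be the point of $SOL(f+\phi(\cdot)-\phi(u),Q)$. By Lemma 3.1, $\rho$ is continuous on all of $Q$ and fixes $K$.

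Let $u\in E$ and $y=\rho(u)$. We claim that
$$\|y\|\ge\|u\|. \tag{1}$$
Otherwise $y$ would solve the same regularized problem on the smaller box $Q_{\|u\|}$. But $u$ solves that problem because $u\in E$. Uniqueness would give $y=u$, a contradiction.

Now $y\in SOL(f+v,Q)$ with $v=\phi(y)-\phi(u)$. By (1), $y\neq0$ and
$$\|v\|\le2\phi(\|y\|)<\epsilon(\|y\|).$$
The definition of $\epsilon$ gives $y\in U$. ∎

**Lemma 4.2.** *Let $W$ be a relatively open subset of $Q$ containing $E$. There is a continuous $S:K\times[0,1]\to Q$ such that*

(i) *$\|S(x,r)\|\le r$, and $S(x,r)=x$ whenever $\|x\|\le r$;*

(ii) *$S(x,r)\in W$ whenever $x\ne0$ and $r>0$.*

*Proof:* For $0<s\le1$, let $\eta(s)$ be the smaller of $1$ and
$$\inf\{\|v\|:\ y\in SOL(f+v,Q_{\|y\|})\ \text{for some } y\in Q\setminus W \text{ with } \|y\|\ge s\}.$$
The function $\eta$ is nondecreasing. It is positive, since otherwise compactness and the joint continuity of $\Pi_{Q_r}(x)$ in $(x,r)$ would give a point of $E\setminus W$. Put
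$$\delta(r)=\frac13\int_0^r\eta(t)\,dt .$$
For $r>0$, let $S(x,r)$ be the point of $SOL(f+\delta(r)(\cdot-x),Q_r)$, and put $S(x,0)=0$. Lemma 3.1 gives (i) and continuity for $r>0$. The bound in (i) gives continuity at $r=0$.

If $0<\|x\|\le r$, then $S(x,r)=x\in E\subset W$. Suppose that $\|x\|>r>0$, and put $y=S(x,r)$. If $\|y\|<r$, Lemma 3.1(ii) shows that $y$ solves the same regularized problem on $Q$. The unique solution of that problem is $x$, a contradiction. Hence $\|y\|=r$. Since
$$\|\delta(r)(y-x)\|\le2\delta(r)<\eta(r),$$
we obtain $y\in W$. ∎

**Theorem 4.3.** *Assume Condition 1.2, and let $p\in K$.*

(i) *For every open $U\subset R^n\setminus\{p\}$ containing $K\setminus\{p\}$, there is a continuous $H:K\times[0,1]\to U\cup\{p\}$ such that*
$$H(x,0)=x,\qquad H(x,1)=H(p,t)=p,\qquad H(x,t)\in U\ \text{ for } x\ne p,\ t<1 .$$

(ii) *If $K$ is locally contractible, in particular if it is homeomorphic to a polyhedron, then $K$ is strictly contractible to $p$.*

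*Proof:* (i) Take $\rho$ from Lemma 4.1, and apply Lemma 4.2 to $W=\rho^{-1}(U)$. Then
$$H(x,t)=\rho(S(x,1-t))$$
has all the stated properties.

(ii) Let $\pi$ retract an open neighborhood of $K$ onto $K$. Apply (i) to $U=\pi^{-1}(K\setminus\{p\})$. Then $\pi\circ H$ is a strict contraction. ∎

**Remark 4.4.** If $p$ is isolated, we may take $U$ to be the complement of a small closed ball around $p$. No path in $U$ tends to $p$, so (i) gives $K=\{p\}$. This recovers the uniqueness assertion of [10, Lemma 7.3].

**Remark 4.5.** Boundedness cannot be dropped. The $P_0$-function $f(x)=(0,-(x_1-1)^2(x_1-2)^2)$ has $K[f]=\{1,2\}\times R_+$.

## 5. Collapsible Complexes as Solution Sets

A simplicial complex $\Delta$ is *collapsible* if there are complexes
$$\Delta_0\subset\Delta_1\subset\dots\subset\Delta_m=\Delta$$
such that $\Delta_0$ is a vertex and $\Delta_j\setminus\Delta_{j-1}$ consists of a simplex $\sigma_j$ and one of its facets $\tau_j$. A polyhedron is collapsible if it has a collapsible triangulation.

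**Theorem 5.1.** *Let $\Delta$ be collapsible in $m\ge1$ steps. There is a linear $f:R^{2m}\to R^{2m}$ satisfying Condition 1.1 such that an affine mapping takes $K[f]$ homeomorphically onto $|\Delta|$.*

*Proof:* Place each vertex $a$ at the unit vector $e_a$, so that the coordinates of a point of $|\Delta|$ are its barycentric coordinates. Let $a_0$ be the vertex of $\Delta_0$. For $j\ge1$, let $a_j$ be the vertex of $\sigma_j$ opposite to $\tau_j$, and put
$$d^j=(\text{barycenter of }\tau_j)-e_{a_j}.$$
The variables are $s_1,t_1,\dots,s_m,t_m$. Define the affine functions
$$\lambda^j=e_{a_0}+\sum_{i=1}^j s_id^i,\qquad w_j=\lambda^{j-1}_{a_j},\qquad h_j=\sum_{a\notin\sigma_j}\lambda^{j-1}_a .$$
Let the components of $f$ complementary to $s_j$ and $t_j$ be, respectively,
$$s_j+t_j-w_j+h_j\qquad\text{and}\qquad s_j+t_j-w_j. \tag{2}$$

We show by induction that $\lambda^j$ maps the solution set of the first $j$ blocks bijectively onto $|\Delta_j|$. Given a solution of the first $j-1$ blocks, we have $w_j,h_j\ge0$. If $s_j+t_j>w_j$, both expressions in (2) are positive. Complementarity would then give $s_j=t_j=0$, which is impossible. Hence the $j$th block is equivalent to
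$$s_j,t_j\ge0,\qquad s_j+t_j=w_j,\qquad s_jh_j=0. \tag{3}$$

The solutions with $s_j=0$ give each point of $|\Delta_{j-1}|$ once. If $s_j>0$, then
$$\lambda^{j-1}\in\sigma_j\cap|\Delta_{j-1}|,\qquad s_j\le\lambda^{j-1}_{a_j}.$$
The set $\sigma_j\cap|\Delta_{j-1}|$ consists of the points of $\sigma_j$ with a zero coordinate at some vertex of $\tau_j$. Thus $\lambda^j=\lambda^{j-1}+s_jd^j$ is a point of $\sigma_j$ whose $\tau_j$-coordinates are all positive, that is, a point of $|\Delta_j|\setminus|\Delta_{j-1}|$.

Every such point $\mu$ arises exactly once. Indeed, if $\tau_j$ has $k$ vertices, we must take
$$s_j=k\min_{a\in\tau_j}\mu_a,\qquad \lambda^{j-1}=\mu-s_jd^j,\qquad t_j=\mu_{a_j},$$
and these values satisfy (3). This completes the induction. By (3), $K[f]$ is compact, so the bijection $\lambda^m$ is a homeomorphism.

It remains to verify Condition 1.1. The matrix $M$ of $f$ is block lower triangular, with diagonal blocks
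$$\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Its principal minors are $0$ or $1$, which gives (i). Taking $s_j=1$ and choosing $t_1,t_2,\dots$ successively large gives (ii).

Suppose that $F$ were bounded on an unbounded sequence. Normalizing and passing to a limit would give $x\ge0$, $x\ne0$, with $x_i(Mx)_i=0$ for every $i$. In the first nonzero block of $x$, both components of $Mx$ equal $s_j+t_j>0$. This contradiction gives (iii). ∎

A single point is realized by $f(x)=x$. Since the cone over any complex is collapsible, every polyhedron occurs as a link in some solution set.

**Corollary 5.2.** *A polyhedron $Y$ is contractible if and only if, for some $k$, the product $Y\times[0,1]^k$ is homeomorphic to $K[f]$ for a linear $f$ satisfying Condition 1.1.*

*Proof:* Dierker [2] proved that if $Y$ is contractible, then $Y\times[0,1]^k$ is collapsible for some $k$. Apply Theorem 5.1. The converse follows from Remark 3.4. ∎

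## 6. Polyhedra That Are Not Solution Sets

We now show that the cube cannot be omitted from Corollary 5.2. The first step is an elementary topological consequence of Definition 1.3 (compare [3; 9]).

**Lemma 6.1.** *Let a polyhedron $Y$ be strictly contractible to $p$, and let $L$ be the link of $p$. Then $L$ is a deformation retract of $Y\setminus\{p\}$.*

*Proof:* Let $H$ be a strict contraction, and let $N$ be the cone neighborhood with base $L$. By compactness, there are a smaller cone neighborhood $N'$ and a number $t_0<1$ such that
$$H(N'\times[0,1])\subset N,\qquad H(Y\times\{t_0\})\subset N .$$
Consider a map of a disc of any dimension into $Y\setminus\{p\}$ that takes the boundary into $N\setminus\{p\}$. Deform it so that the boundary moves radially into $N'\setminus\{p\}$, and then apply $H$ up to time $t_0$. The disc avoids $p$ throughout and ends in $N\setminus\{p\}$, while its boundary stays in $N\setminus\{p\}$.

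Thus the inclusion of $N\setminus\{p\}$, and hence that of $L$, into $Y\setminus\{p\}$ is a weak homotopy equivalence. Whitehead's theorem gives the result. ∎

Combining the lemma with Theorem 4.3 gives the following.

**Corollary 6.2.** *Assume Condition 1.2, and suppose that $K[f]$ is homeomorphic to a polyhedron $Y$. For every $p\in Y$, the space $Y\setminus\{p\}$ deformation retracts onto the link of $p$.*

**Remark 6.3.** Homology with constant coefficients does not detect this restriction. For any contractible $Y$, the Mayer–Vietoris sequence shows that $L\to Y\setminus\{p\}$ is a homology isomorphism. The fundamental group does detect it. Let $A$ be an acyclic polyhedron that is not simply connected, such as the Poincaré homology sphere with an open ball removed. Its suspension is contractible. A pole has link $A$ and contractible complement, so the suspension is excluded.

A *polygonal complex* is a finite connected CW complex of dimension at most two whose 2-cells are polygons, each side being mapped linearly onto an edge. Polygons with one or two sides are allowed. Such a complex can be triangulated.

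Its *dual graph* $\Theta$ has a node at the midpoint of each edge and at the center of each polygon. Each side of a polygon contributes an arc from the center to the midpoint of that side. Pushing away from the corners shows that the complex with its vertices deleted deformation retracts onto $\Theta$.

A polygonal complex with one vertex is described by a presentation
$$\langle a_1,\dots,a_m\mid r_1,\dots,r_k\rangle.$$
Here the $a_i$ are the edges, and the nonempty words $r_j$, which need not be reduced, are the boundaries of the polygons. Call the presentation *triangular* if $k=m$ and, after renumbering, $r_j$ contains exactly one letter $a_j^{\pm1}$ and all its other letters have smaller indices.

**Theorem 6.4.** *For a polygonal complex $Y$ with one vertex, the following are equivalent.*

(i) *$Y$ is homeomorphic to $K[f]$ for some $n$ and some $f$ satisfying Condition 1.2.*

(ii) *$Y$ is homeomorphic to $K[f]$ for some $n$ and some linear $f$ satisfying Condition 1.1.*

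(iii) *The presentation of $Y$ is triangular.*

*Proof:* Clearly (ii) implies (i).

Assume (iii). The edge $a_m$ occurs only once among all the words. A triangulated polygon collapses from one side onto the rest of its boundary. In a fine triangulation of $Y$, this collapse of $r_m$ from $a_m$ removes only simplices that are not identified with others. We may therefore remove $(a_m,r_m),\dots,(a_1,r_1)$ in turn. Thus $Y$ is collapsible, and Theorem 5.1 gives (ii).

Assume (i), and let $p$ be the vertex. We use the folding technique of Stallings [17]. As long as some word has exactly one occurrence of an unmarked edge, mark that edge. When this process stops, every polygon has either no unmarked side or at least two.

Regard the link $L$ of $p$ as the following graph. It has nodes $b^-,b^+$ for the two ends of each edge $b$, and a node for each corner of each polygon. Each side contributes two arcs, joining its two corners to the corresponding ends of its edge. The retraction $Y\setminus\{p\}\to\Theta$ sends $b^\pm$ to the midpoint of $b$ and each corner to the center of its polygon. It sends both arcs of a side to the arc of $\Theta$ belonging to that side.

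Form a quotient graph $L'$ as follows. For each marked edge $b$, identify $b^-$ with $b^+$. For each side on $b$, identify its two arcs, and hence its two corners. The map $L\to\Theta$ factors through $L'$.

The map $L'\to\Theta$ is locally injective. At a node over the midpoint of $b$, there is exactly one arc for each side on $b$. A node over the center of a polygon is a maximal run of corners joined by marked sides. It has one arc for each of those sides. If the polygon has unmarked sides, the node also has one arc for each of the two sides bounding the run. These two sides are distinct, because there are at least two unmarked sides.

Suppose that an edge $a$ is unmarked. Its middle part is a path from $a^-$ to $a^+$ whose image in $\Theta$ is constant. By Corollary 6.2, this path is homotopic in $Y\setminus\{p\}$, with fixed endpoints, to a path in $L$. Project the latter path to $L'$ and remove its backtracks. It remains nonconstant, since $a^-\ne a^+$ in $L'$. By local injectivity, its image in $\Theta$ is a nonconstant closed path without backtracks. Such a path in a graph is not null-homotopic, a contradiction.

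Hence every edge is marked. Number the edges in the order of marking, and let $r_j$ be the word that marked $a_j$. These words belong to distinct polygons and have the form required in (iii). Since $Y$ is contractible, its Euler characteristic $1-m+k$ equals $1$. There are therefore no other words. ∎

**Corollary 6.5.** *Under Condition 1.2, $K[f]$ is never homeomorphic to the dunce hat $\langle a\mid aaa^{-1}\rangle$.*

Zeeman [18] proved that the product of the dunce hat with an interval is collapsible. By Theorem 5.1, that product does occur. Thus a factor of a bounded solution set need not be homeomorphic to one.

## 7. Pairs of Solutions in the Linear Case

In this section $f$ is linear and satisfies Condition 1.2. We again take $Q=[0,R]^n$, and we fix distinct $p^1,p^2\in K$. The next lemma replaces each of these points by a cone in $Q$.

**Lemma 7.1.** *There are a retraction $\rho:Q\to K$ and disjoint closed sets $N_1,N_2\subset Q$ such that, for $j=1,2$,*

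(i) *$\rho^{-1}(p^j)\subset N_j$;*

(ii) *if $u\in N_j$, $t\ge0$ and $u'=p^j+t(u-p^j)\in Q$, then $u'\in N_j$.*

*Proof:* The set
$$G=\{(y,v):y\in SOL(f+v,Q)\}$$
is a finite union of closed convex polyhedral sets. In particular, $K$ is a polyhedron, and some neighborhood has a Lipschitz retraction $\pi$ onto $K$. By Robinson's theorem on polyhedral multifunctions [15], the distance from $y$ to $K$ is at most a constant times $\|v\|$ when $(y,v)\in G$ and $v$ is small. Hence there are $C,r>0$ such that $\pi(y)$ is defined and
$$\|\pi(y)-y\|\le C\|v\|\qquad\text{for }(y,v)\in G,\ \|v\|\le r. \tag{4}$$
Decrease $r$ so that, within distance $r$ of each $(p^j,0)$, the set $G$ agrees with a cone with that apex.

Choose $\kappa\in(0,1)$ and then $\delta>0$ such that
$$\kappa R\le r,\qquad 2\kappa R<\|p^1-p^2\|,\qquad 2\delta R\le r,\qquad C\delta(1+1/\kappa)<1 .$$
Put $\rho=\pi\circ J_\delta$ and
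$$N_j=\{u\in Q:\ \|J_\delta(u)-p^j\|\le\kappa\|u-p^j\|\}.$$
These sets are closed. They are disjoint because $2\kappa R<\|p^1-p^2\|$. For $u\in Q$, write $y=J_\delta(u)$ and $v=\delta(y-u)$, so that $(y,v)\in G$.

If $u\notin N_j$, then $y\ne p^j$ and $\|v\|\le\delta(1+1/\kappa)\|y-p^j\|$. By (4), $\|\pi(y)-y\|<\|y-p^j\|$. Hence $\rho(u)\ne p^j$, which proves (i).

For (ii), put $y'=p^j+t(y-p^j)$ and $v'=tv=\delta(y'-u')$. Then
$$\|y'-p^j\|\le\kappa\|u'-p^j\|\le r,\qquad \|v'\|\le2\delta R\le r .$$
The same bounds hold for $(y,v)$, so the cone property gives $(y',v')\in G$. By uniqueness, $y'=J_\delta(u')$, and therefore $u'\in N_j$. ∎

**Theorem 7.2.** *Let $f$ be linear and satisfy Condition 1.2. For distinct $p^1,p^2\in K$, there are disjoint closed subsets $Z_1\ni p^1$ and $Z_2\ni p^2$ of $K$ such that the inclusion*
$$K\setminus(Z_1\cup Z_2)\ \longrightarrow\ K\setminus\{p^1,p^2\}$$
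*is null-homotopic.*

*Proof:* Define
$$Z_1=\{x\in K:[x,p^2]\cap N_1\ne\emptyset\},\qquad Z_2=\{x\in K:[x,p^1]\cap N_2\ne\emptyset\}.$$
These sets are closed, and $p^j\in Z_j$. Suppose that $x$ belongs to both, and choose $a\in[x,p^2]\cap N_1$ and $b\in[x,p^1]\cap N_2$. The segments $[p^1,a]\subset N_1$ and $[p^2,b]\subset N_2$ meet in the possibly degenerate triangle $xp^1p^2$. This contradicts $N_1\cap N_2=\emptyset$.

Let $c=(p^1+p^2)/2$ and $x\in K\setminus(Z_1\cup Z_2)$. Every $u\in[x,c]$ has the form $p^1+t(a-p^1)$ with $a\in[x,p^2]$ and $t\ge1/2$. If $u\in N_1$, Lemma 7.1(ii) gives $a\in N_1$, contrary to $x\notin Z_1$. By symmetry, $[x,c]$ also avoids $N_2$. Thus $\rho((1-t)x+tc)$ is the required homotopy. ∎

**Corollary 7.3.** *Let $Y$ be a polygonal complex with exactly two vertices in which every edge carries at least two sides of polygons. Then $Y$ is not homeomorphic to $K[f]$ for any linear $f$ satisfying Condition 1.2. In particular, Bing's house with two rooms is excluded for such $f$.*

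*Proof:* Suppose otherwise. Apply Theorem 7.2 to the vertices $p^1,p^2$, and put
$$X=Y\setminus\{p^1,p^2\},\qquad W=Y\setminus(Z_1\cup Z_2).$$
Choose a continuous $\tau:Y\to[0,1]$ that equals $0$ near $Z_1$ and $1$ near $Z_2$. The closure $A$ of $\{0<\tau<1\}$ is a compact subset of $W$.

Let $\tilde X$ be the disjoint union of the universal covers of the components of $X$. The dual graph lifts to a forest $\tilde\Theta$, whose nodes are the lifted edges and polygons. Since $W\to X$ is null-homotopic, it lifts to an open embedding $\ell:W\to\tilde X$.

Define $\psi:\tilde X\to R/\mathbb Z$ by $\psi(\ell(x))=\tau(x)\bmod1$ for $x\in W$, and by $\psi=0$ outside $\ell(A)$. The two definitions agree on the overlap of their open domains. The map $\psi$ lifts to a continuous real function $\tilde\psi$, which is locally constant outside the compact set $\ell(A)$.

For each oriented lifted edge $e$, let $\alpha(e)$ be the change in $\tilde\psi$ from one end of $e$ to the other. Only finitely many of these numbers are nonzero. Along an edge of $Y$ from $p^1$ to $p^2$, the function $\tau\bmod1$ is the sum of the restrictions of $\psi$ to the lifts of that edge. The corresponding values of $\alpha$ therefore sum to $1$, so $\alpha$ is not identically zero.

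The function $\tilde\psi$ is constant near each deleted corner of a lifted polygon. Hence the signed sum of $\alpha$ around the polygon is zero. A polygon with one side on which $\alpha\ne0$ thus has at least two such sides.

Consider the subgraph of $\tilde\Theta$ formed by all arcs incident to lifted edges with $\alpha\ne0$. It is finite and nonempty. Its polygon nodes have degree at least two by the preceding paragraph, and its edge nodes have degree at least two by hypothesis. A forest has no such subgraph, a contradiction.

Finally, Bing's house is a polygonal complex with two vertices and four edges, each carrying three sides [11, Chapter 1]. ∎

## 8. Concluding Remarks

For a polyhedron $Y$, each of the following properties implies the next.

(a) $Y$ is collapsible.

(b) $Y$ is homeomorphic to $K[f]$ for a linear $f$ satisfying Condition 1.1.

(c) $Y$ is homeomorphic to $K[f]$ for an $f$ satisfying Condition 1.2.

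(d) $Y$ is strictly contractible to each of its points.

(e) $Y$ is contractible.

The dunce hat shows that (e) does not imply (c). For polygonal complexes with one vertex, the proof of Theorem 6.4 shows that (a)–(d) are equivalent. We have not classified all polyhedral solution sets. In particular, we do not know whether every two-dimensional one is collapsible, or whether Bing's house can occur for a nonlinear $f$.

After Lemma 3.3, the proofs of the obstructions use only the identity $K=SOL(f,Q)$. They therefore apply to $P_0$ variational inequalities on any box. These include fixed point problems for self-maps $T$ of a box that are nonexpansive in the maximum norm, since $x-T(x)$ is then a $P_0$-function. That special case has a precedent in Isbell's work [7] relating injective metric spaces to collapsible polyhedra. His contractions come from the metric, whereas Theorem 4.3 requires no Lipschitz bound on $f$.
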